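# A SHORT COMPLEXITY PROOF FOR A PREDICTOR-CORRECTOR INTERIOR-POINT ALGORITHM FOR $P_*(\kappa)$-WEIGHTED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained complexity analysis of the predictor-corrector algorithm of Chi, Yang and Chen for $P_*(\kappa)$-weighted linear complementarity problems. We keep their directions, step sizes and hypotheses: $n\ge2$, a positive weight vector $\omega$, and a strictly feasible start with $x^0s^0\ge\omega$. Their theorem needs two corrections. The targets must be taken on their central path, which their printed update leaves, and a factor $4$ lost at the end of their proof must be restored. We prove the corrected theorem from one estimate for Newton steps and one scalar identity. An example shows that the theorem is false if either correction is omitted. A variant with a different predictor meets the iteration count exactly as printed.

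2020 *Mathematics Subject Classification.* Primary: 90C33; Secondary: 90C51.

*Key words and phrases.* Weighted linear complementarity problem, $P_*(\kappa)$-matrix, predictor-corrector algorithm, target following, iteration bound.

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for nonnegative vectors $x$ and $s=Mx+q$ whose componentwise product is a prescribed vector $\omega$. Potra [10] used it to model Fisher market equilibria, and later gave a corrector-predictor method for sufficient WLCPs [11]. Full-Newton step interior-point algorithms (IPAs) were studied by Asadi et al. [2] in the monotone case and by Chi, Wang and Lesaja [3] for the $P_*(\kappa)$-matrices of Kojima et al. [7].

Chi, Yang and Chen [4] proposed a predictor-corrector (PC) IPA for $P_*(\kappa)$-WLCP. Like the method of Mizuno, Todd and Ye [9], it alternates a centering step with an affine-scaling step. To state their result, put

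$$
1+4\kappa'=(1+4\kappa)\frac{\max x^0s^0}{\min\omega},\qquad
L=(1+4\kappa')\sqrt n,\qquad
R=\frac{5\max x^0s^0}{4(1+4\kappa')}+\|x^0s^0-\omega\|.
$$

Theorem 3.11 of [4] asserts that, with update parameter $\theta=(1+t)/(4L)$ at path parameter $t$, the algorithm reaches $\|xs-\omega\|\le\varepsilon$ within $\lceil L\log(R/\varepsilon)\rceil+1$ iterations. This is false as printed, for two reasons.

- The target $\omega(t)$ is defined in [4, (2)] as $(1-t)\omega+tx^0s^0$. However, the pseudocode and [4, (26)] update it by multiplying by $1-\theta t$. These rules disagree, and the analysis uses both. Under the second rule the algorithm need not terminate, so we use the first.
- The proof of the theorem arrives at the coefficient $1/\inf\theta$ in front of the logarithm. This equals $4L$, not $L$.

With these corrections we prove the bound $\lceil 4L\log(R/\varepsilon)\rceil+1$. In particular, the complexity $O(L\log(R/\varepsilon))$ announced in [4, Table 1] holds.

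We know of no other analysis of this algorithm. Its authors later studied a corrector-predictor method based on an algebraic transformation of the path [5]. For the unweighted $P_*(\kappa)$ problem, full-Newton step methods are analyzed in [1, 13]. Ma, Végh and Vladu [8] recently gave a short analysis of another Newton method for that problem, using an operator norm characterization of the handicap, and improved the dependence on $\kappa$.

Our tools have classical sources. Viewing every step as a Newton step toward a target, and our proximity measure up to normalization, come from Jansen, Roos, Terlaky and Vial [6]. Lemma 3.1 is a form of the standard estimate of [7]; see also [13]. Lemma 3.3 adapts the exact formula for the proximity after a barrier update in linear optimization [12], with the $P_*(\kappa)$ inequality replacing orthogonality. Everything we use is proved below.

TABLE 1. The two analyses

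| | Chi, Yang and Chen [4] | This paper |
|---|---|---|
| Lemmas | ten | three |
| Imported estimates | from [7, 13] | none |
| Rescaled matrices | two | none |
| Corrector and predictor | separate estimates | one estimate, used twice |
| Closing the induction | polynomial estimates in $\kappa',n,\theta,t$ | one numerical and one linear inequality |

The contributions are as follows.

1. We prove the corrected theorem under the hypotheses of [4], for a range of update parameters that includes theirs (Theorem 3.4).
2. We show that the printed target update can fail, and that no constant smaller than $4$ is valid for their choice of $\theta$ (Example 4.1).
3. We obtain the printed count by changing the predictor and the update parameter (Proposition 4.2).

Section 2 describes the algorithm, and Section 3 contains the whole proof of the main theorem. Section 4 concerns the printed statement, and Section 5 concludes. Products, quotients, square roots and inequalities of vectors are componentwise. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

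## 2. The PC IPA for $P_*(\kappa)$-WLCP

### 2.1. The problem and its central path

Let $n\ge2$, $q\in\mathbb R^n$, $\omega\in\mathbb R^n_{++}$ and $\kappa\ge0$. Let $M\in\mathbb R^{n\times n}$ be a $P_*(\kappa)$-matrix, that is,

$$
\sum_i \xi_i(M\xi)_i\ \ge\ -4\kappa\sum_i\max\{\xi_i(M\xi)_i,0\}\qquad\text{for all }\xi\in\mathbb R^n. \tag{1}
$$

The strictly feasible set is $\mathcal F^0=\{(x,s): s=Mx+q,\ x>0,\ s>0\}$. We seek a point of $\mathcal F^0$ with $\|xs-\omega\|\le\varepsilon$, starting from $(x^0,s^0)\in\mathcal F^0$ with $x^0s^0\ge\omega$. Write

$$
K=1+4\kappa,\qquad \gamma=\max x^0s^0,\qquad d=x^0s^0-\omega.
$$

The central path is given by $xs=\omega(t)$, where

$$
\omega(t)=\omega+td,\qquad 0<t\le1. \tag{2}
$$

### 2.2. The search directions and proximity

The *Newton step* from $(x,s)\in\mathcal F^0$ toward a target $w>0$ leads to $(x+\Delta x,s+\Delta s)$, where

$$
\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=w-xs. \tag{3}
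$$

We measure the proximity of $z=xs$ to $w$ by

$$
\Psi(z,w)=K^2\sum_i\frac{(w_i-z_i)^2}{z_i}.
$$

In unscaled variables, the corrector system [4, (10)] is (3) with $w=\omega(t)$. The predictor system [4, (14)] is (3) at the corrected point $(x^+,s^+)$ with right-hand side $-x^+s^+$, and its solution is used with step length $\theta t$. By linearity, the predictor is the Newton step toward $(1-\theta t)x^+s^+$.

### 2.3. The algorithm

> **Algorithm 1.** Set $t_0=1$ and $k=0$. While $\|x^ks^k-\omega\|>\varepsilon$, do the following.
>
> 1. *Corrector.* From $(x^k,s^k)$, take the Newton step toward $\omega(t_k)$. Call the result $(x^+,s^+)$.
> 2. *Predictor.* From $(x^+,s^+)$, take the Newton step toward $(1-\theta_kt_k)x^+s^+$. Call the result $(x^{k+1},s^{k+1})$.
> 3. *Update.* Set $t_{k+1}=(1-\theta_k)t_k$ and increase $k$ by one.

We allow any update parameters with

$$
0<\theta_k\le\theta_0\le\frac1{2L}. \tag{4}
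$$

This includes the choice $\theta_k=(1+t_k)/(4L)$ of [4].

## 3. Analysis of the PC IPA

Divide $x,s,q$ by $\sqrt{\min\omega}$, and divide $\omega,\varepsilon$ by $\min\omega$. This maps iterates to iterates and preserves $M$, $L$ and $R/\varepsilon$. Hence we may assume $\min\omega=1$, so that

$$
L=K\gamma\sqrt n,\qquad e\le\omega(t)\le\gamma e,\qquad 0\le d\le(\gamma-1)e .
$$

Within one iteration we drop the index $k$ and write

$$
\tau=\theta t,\qquad w=\omega(t),\qquad w'=\omega((1-\theta)t)=w-\tau d .
$$

By (4) and $n\ge2$,

$$
L\tau\le\frac t2,\qquad \tau\le\theta\le K\gamma\theta\le\frac1{2\sqrt2}<\frac38 . \tag{5}
$$

### 3.1. The Newton step

The errors of Newton steps will lie in the sets

$$
B(\eta)=\Big\{y\in\mathbb R^n:\ K^2\sum_i\max\{y_i,0\}\le\eta,\quad K^2\sum_i y_i\ge-(K-1)\eta\Big\},\qquad\eta\ge0 .
$$

These sets increase with $\eta$, and $B(\eta)+cB(\eta')\subseteq B(\eta+c\eta')$ for $c\ge0$. If $y\in B(\eta)$, its positive entries sum to at most $\eta/K^2$, and the absolute values of its negative entries sum to at most $\eta/K$. Since $K\ge1$, it follows that

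$$
\|y\|_\infty\le\eta,\qquad K\|y\|\le\sqrt2\,\eta\qquad\text{for } y\in B(\eta). \tag{6}
$$

**Lemma 3.1.** *Let $(x,s)\in\mathcal F^0$, $w>0$ and $\psi=\Psi(xs,w)$. Then (3) has a unique solution, and*

$$
(x+\Delta x)(s+\Delta s)-w\in B(\psi/4).
$$

*If $\psi<4\min w$, the new point lies in $\mathcal F^0$.*

*Proof.* For any solution of (3), the displayed vector equals $u=\Delta x\Delta s$. The inequality $4ab\le(a+b)^2$ gives

$$
4x_is_iu_i\le(s_i\Delta x_i+x_i\Delta s_i)^2=(w_i-x_is_i)^2 .
$$

Hence $K^2\sum_i\max\{u_i,0\}\le\psi/4$, and (1) yields $u\in B(\psi/4)$.

In the homogeneous case $w=xs$, this forces $u=0$. Then $s_i\Delta x_i$ and $x_i\Delta s_i$ have zero sum and zero product, so both vanish. Thus the square system (3) is nonsingular.

Finally, if $\psi<4\min w$, then $\|u\|_\infty<\min w$ by (6). For $0\le\alpha\le1$ we get

$$
(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)xs+\alpha(w+\alpha u)>0,
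$$

so no coordinate changes sign along the step. The equation $s=Mx+q$ is preserved by (3). □

### 3.2. The corrector and predictor steps

Two applications of Lemma 3.1 describe a whole iteration.

**Lemma 3.2.** *Let $(x,s)\in\mathcal F^0$ and $\psi=\Psi(xs,w)\le1$. Then both steps stay in $\mathcal F^0$, and the product of the two vectors after the predictor is*

$$
(1-\tau)(w+y)\qquad\text{for some}\quad y\in B\Big(\frac\psi4+\frac{5t^2}{64(1-\tau)}\Big).
$$

*Proof.* By Lemma 3.1, $(x^+,s^+)\in\mathcal F^0$ and $x^+s^+=w+u$ with $u\in B(\psi/4)$. By (6), $\frac34e\le x^+s^+\le\frac54\gamma e$. Therefore

$$
\Psi\big(x^+s^+,(1-\tau)x^+s^+\big)=K^2\tau^2\sum_ix_i^+s_i^+\le\frac54(L\tau)^2\le\frac{5t^2}{16}.
$$

Each entry of the predictor's target is at least $\frac58\cdot\frac34$, so Lemma 3.1 gives a point of $\mathcal F^0$. Its product is $(1-\tau)(w+u)+p$ with $p\in B(5t^2/64)$. Take $y=u+p/(1-\tau)$. □

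### 3.3. The update of the target

Next we compare this product with the new target $w'$.

**Lemma 3.3.** *If $y\in B(\eta)$ and $\eta\le\frac13$, then*

$$
(1-\tau)\,\Psi\big((1-\tau)(w+y),\,w'\big)\le\frac{t^2}4+\Big(\frac34-2\theta\Big)t\eta+3\eta^2 .
$$

*Proof.* Put $\ell=w'/w=e-\tau d/w$. Expanding the square and substituting

$$
\frac1{w_i+y_i}=\frac1{w_i}-\frac{y_i}{w_i^2}+\frac{y_i^2}{w_i^2(w_i+y_i)}
$$

gives the identity

$$
\frac{\big(w_i'-(1-\tau)(w_i+y_i)\big)^2}{w_i+y_i}
=\frac{\tau^2(w_i-d_i)^2}{w_i}+\big((1-\tau)^2-\ell_i^2\big)y_i+\frac{\ell_i^2y_i^2}{w_i+y_i}. \tag{7}
$$

Multiply (7) by $K^2$ and sum over $i$. The left side becomes the quantity to be bounded. We estimate the three sums on the right.

Since $|w_i-d_i|\le\gamma$ and $w_i\ge1$, the first is at most $(L\tau)^2\le t^2/4$.

In the second, the coefficient of $y_i$ is $(1-\ell_i^2)-\tau(2-\tau)$, and

$$
0\le1-\ell_i^2\le2(1-\ell_i)\le2\tau(\gamma-1).
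$$

The two inequalities defining $B(\eta)$ therefore bound this sum by

$$
2\tau(\gamma-1)\eta+2\tau(K-1)\eta\ \le\ 2\tau(K\gamma-1)\eta\ \le\ \Big(\frac34-2\theta\Big)t\eta ,
$$

where we used $(K-1)(\gamma-1)\ge0$ and (5).

By (6), the third is at most $3\eta^2$, because $0<\ell_i\le1$ and $w_i+y_i\ge\frac23$. □

### 3.4. The iteration bound

**Theorem 3.4.** *Let $M$ be a $P_*(\kappa)$-matrix, $n\ge2$, $\omega>0$, and $(x^0,s^0)\in\mathcal F^0$ with $x^0s^0\ge\omega$. Under (4), Algorithm 1 is well defined, its iterates lie in $\mathcal F^0$, and*

$$
\|x^{k+1}s^{k+1}-\omega\|\le\Big(\frac{\max x^0s^0}{1+4\kappa'}+\|x^0s^0-\omega\|\Big)t_k\le Rt_k. \tag{8}
$$

*In particular, for $\theta_k=\dfrac{1+t_k}{4(1+4\kappa')\sqrt n}$ and $0<\varepsilon\le R$, it stops after at most*

$$
\left\lceil4(1+4\kappa')\sqrt n\,\log\frac{\frac5{4(1+4\kappa')}\max x^0s^0+\|x^0s^0-\omega\|}{\varepsilon}\right\rceil+1
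$$

*iterations. For the constant choice $\theta_k=1/(2L)$, the leading factor $4$ can be replaced by $2$. If $\varepsilon>R$, no iteration is needed.*

*Proof.* We show by induction that

$$
(x^k,s^k)\in\mathcal F^0\qquad\text{and}\qquad\psi_k:=\Psi(x^ks^k,\omega(t_k))\le t_k .
$$

This holds for $k=0$, since $\psi_0=0$. Suppose it holds for $k$. Lemma 3.2 gives $(x^{k+1},s^{k+1})\in\mathcal F^0$ and $x^{k+1}s^{k+1}=(1-\tau)(w+y)$.

If $k=0$, then $\psi_0=0$, $t=1$ and $1-\tau=t_1\ge\frac58$. Hence $y\in B(1/8)$, and Lemma 3.3 gives

$$
(1-\tau)\psi_1\le\frac14+\frac3{32}+\frac3{64}=\Big(\frac58\Big)^2\le(1-\tau)t_1 .
$$

If $k\ge1$, then $t\le t_1=1-\theta_0\le1-\tau$. Hence $y\in B(t/4+5t/64)\subseteq B(t/3)$, and Lemma 3.3, with $\theta\le\frac12$, gives

$$
(1-\tau)\psi_{k+1}\le\Big(\frac56-\frac{2\theta}3\Big)t^2\le(1-\theta)t^2=t\,t_{k+1}\le(1-\tau)t_{k+1}.
$$

This completes the induction.

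In both cases $y\in B(t/3)$. By (5) and (6),

$$
\|x^{k+1}s^{k+1}-\omega\|=\|td-\tau w+(1-\tau)y\|\le\Big(\|d\|+\frac1{2K}+\frac{\sqrt2}{3K}\Big)t\le\Big(\|d\|+\frac1K\Big)t .
$$

This is (8), because $1/K=\gamma/(1+4\kappa')$.

If every $\theta_j\ge1/(4L)$, then $t_k\le\exp(-k/(4L))$. Thus $Rt_k\le\varepsilon$ for $k=\lceil4L\log(R/\varepsilon)\rceil$, and at most $k+1$ iterations are performed. For $\theta_j=1/(2L)$, replace $4L$ by $2L$. The last assertion follows from $\|d\|\le R$. □

## 4. The printed statement

Nothing in this section is needed for Theorem 3.4. We first show that the statement in [4] has to be corrected.

**Example 4.1.** Take $M=0$, $\kappa=0$, $q=s^0=\omega=e$ and $x^0=8e$. Then $L=8\sqrt n$. Let $\theta_k=(1+t_k)/(4L)$ and $\tau_k=\theta_kt_k$. Since $\Delta s=0$, every Newton step reaches its target exactly.

(a) *The multiplicative update fails.* Suppose that the corrector targets obey $w^0=x^0s^0$ and $w^{k+1}=(1-\tau_k)w^k$, as in the pseudocode of [4]. We have $\sum_k\tau_k=\sum_k(t_k-t_{k+1})\le1$, and $1-\tau\ge4^{-\tau}$ on $[0,\frac12]$. Hence

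$$
x^ks^k=8\prod_{j<k}(1-\tau_j)\,e\ge2e\qquad\text{for all }k.
$$

The method never stops if $\varepsilon<\sqrt n$.

(b) *The factor $4$ is needed.* With the targets (2),

$$
x^{k+1}s^{k+1}-\omega=t_k\big(7-\theta_k(1+7t_k)\big)e\ge6t_ke .
$$

Since $t_k\to0$, we have $\theta_k\to1/(4L)$, and so

$$
\frac1k\log\frac1{t_k}\ \longrightarrow\ -\log\Big(1-\frac1{4L}\Big)\le\frac1{4L-1}.
$$

The number $N(\varepsilon)$ of iterations therefore satisfies

$$
\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge4L-1>L .
$$

This contradicts the printed bound. As $n$ is arbitrary, no absolute constant below $4$ is valid in Theorem 3.4 for this choice of $\theta_k$. Freezing $\theta$ at its initial value $1/(2L)$ does not rescue the printed bound either, since the same computation then gives $2L-1>L$.

The printed count can still be achieved with two Newton systems per iteration, by aiming the predictor at the path.

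**Proposition 4.2.** *Let $M,n,\omega,x^0,s^0$ be as in Theorem 3.4, and let $0<\varepsilon\le R$. In Algorithm 1, take $\theta_k=1-\exp(-1/L)$ and replace the predictor's target by $\omega(t_{k+1})$. Then the iterates lie in $\mathcal F^0$, and at most $\lceil L\log(R/\varepsilon)\rceil$ iterations are performed.*

*Proof.* Normalize $\min\omega=1$ as before, and note that $\theta\le1/L$ and $1-\theta>\frac13$. We show by induction that $(x^k,s^k)\in\mathcal F^0$ and $x^ks^k-\omega(t_k)\in B(t_k/4)$. The case $k=0$ is clear.

Given the claim for $k$, (6) yields $xs\ge\frac34e$ and $\Psi(xs,w)\le t^2/6$. By Lemma 3.1, the corrector stays in $\mathcal F^0$ and $x^+s^+=w+u$ with $u\in B(t^2/24)$. Hence $x^+s^+\ge\frac{23}{24}w$ and $K\|u/\sqrt w\|\le\sqrt t/16$. Since $td\le w$,

$$
K^2\Big\|\frac{\theta td}{\sqrt w}\Big\|^2\le K^2\theta^2\,t\,n(\gamma-1)\le\frac{\gamma-1}{\gamma^2}\,t\le\frac t4 .
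$$

As $x^+s^+-w'=\theta td+u$, the triangle inequality gives

$$
\Psi(x^+s^+,w')\le\frac{24}{23}\Big(\frac12+\frac1{16}\Big)^2t\le\frac t3\le t_{k+1}.
$$

Lemma 3.1 now proves the claim for $k+1$. Finally, (6) gives

$$
\|x^ks^k-\omega\|\le\Big(\|d\|+\frac{\sqrt2}{4K}\Big)t_k\le R\exp(-k/L). \qquad\square
$$

## 5. Conclusions

Under the hypotheses of [4], and with its targets on the path (2), the PC IPA of Chi, Yang and Chen stops within $\lceil4L\log(R/\varepsilon)\rceil+1$ iterations for $0<\varepsilon\le R$. The constant $4$ is best possible for their update parameter. The proof is short because the errors of both steps lie in sets $B(\eta)$ whose parameters add, and because identity (7) gives the effect of moving the target exactly.

## REFERENCES

[1] M. Achache, Complexity analysis of a weighted-full-Newton step interior-point algorithm for $P_*(\kappa)$-LCP, *RAIRO Oper. Res.*, **50** (2016), 131-143.

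[2] S. Asadi, Z. Darvay, G. Lesaja, N. Mahdavi-Amiri and F. Potra, A full-Newton step interior-point method for monotone weighted linear complementarity problems, *J. Optim. Theory Appl.*, **186** (2020), 864-878.

[3] X. N. Chi, G. Q. Wang and G. Lesaja, Kernel-based full-Newton step feasible interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problem, *J. Optim. Theory Appl.*, published online 2023.

[4] X. N. Chi, Y. P. Yang and J.-S. Chen, Complexity analysis of a predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems, *J. Ind. Manag. Optim.*, **21** (2025), 731-750.

[5] X. N. Chi, Y. P. Yang and J.-S. Chen, A novel corrector-predictor interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems based on an AET function, *Optimization*, (2026), doi:10.1080/02331934.2026.2642344.

[6] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Ann. Oper. Res.*, **62** (1996), 197-231.

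[7] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science, 538, Springer, 1991.

[8] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, preprint, 2026, arXiv:2611.07815.

[9] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, *Math. Oper. Res.*, **18** (1993), 964-981.

[10] F. A. Potra, Weighted complementarity problems - a new paradigm for computing equilibria, *SIAM J. Optim.*, **22** (2012), 1634-1654.

[11] F. A. Potra, Sufficient weighted complementarity problems, *Comput. Optim. Appl.*, **64** (2016), 467-488.

[12] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, John Wiley & Sons, 1997.

[13] G. Q. Wang, C. J. Yu and K. L. Teo, A full-Newton step feasible interior-point algorithm for $P_*(\kappa)$-linear complementarity problems, *J. Glob. Optim.*, **59** (2014), 81-99.
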